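\documentclass[aps,prx,amsmath,amssymb,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\begin{document}

\title{Entangling power sets the scale of the entanglement transition in locally scrambled monitored circuits away from the swap gate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how the rate of the measurement-induced entanglement transition depends on the gates of a one-dimensional qubit circuit with Born-rule measurements. For independent two-qubit gates dressed by Haar-random one-qubit rotations, and excluding a fixed neighbourhood of the swap gate, we prove that this rate equals the mean entangling power $\eps$ up to constant factors. The trajectories obey a volume law at rates $p\le\eps/C$ and an area law at rates $p\ge C\eps$, however small $\eps>0$ is, where $C$ depends only on the excluded neighbourhood. Without this exclusion we obtain bounds that need not match, but show that a volume-law phase exists exactly when $\eps>0$. Both phases are also established for undressed gates from the circular unitary, orthogonal and symplectic ensembles. The proofs need neither a replica limit nor a large local dimension. They do not show that the two phases meet at a single point.
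\end{abstract}
\maketitle

\section{Introduction}

A many-body system that evolves under local gates becomes entangled, while local measurements with recorded outcomes remove entanglement. In random circuits this competition produces two dynamical phases. If the measurement rate $p$ is small, the entropy of a subsystem grows to a value proportional to its size (a \emph{volume law}). If $p$ is large, it stays bounded (an \emph{area law}) \cite{Skinner,Li,Chan}. The transition between these phases is understood mainly through simulations and replica field theory \cite{Bao,Jian,Vasseur}.

It is natural to ask which property of the gates decides where the transition occurs. Kalsi, Romito and Schomerus \cite{KRS} addressed this for the circular unitary, orthogonal and symplectic ensembles (CUE, COE and CSE). They expressed the entangling power \cite{Zanardi} through a characteristic matrix, and found numerically that the critical rates, about $0.27$, $0.25$ and $0.18$, are ordered in the same way as the mean entangling powers. Manna, Madhok and Lakshminarayan \cite{Manna} simulated general two-qubit gates dressed by random one-qubit rotations. They found the same trend, as well as a dependence on a second invariant, so that the critical rate is not expected to be a function of the entangling power alone. Related work concerns the continuous-time limit \cite{Szyniszewski} and the universality class of COE circuits \cite{Khanna}.

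Much less has been proved. A percolation argument gives an area law for $p>1/2$ \cite{Aharonov,Skinner}, but this bound does not improve when the gates become weak. In the opposite direction, McGinley, Ho and Malz \cite{MHM} proved extensive measurement-induced entanglement for random tensor networks and two-dimensional shallow circuits whose bond dimension, local dimension or depth is a sufficiently large constant. We know of no published theorem that relates the critical rate of a qubit chain to the entangling power of its gates.

Here we prove such a relation. For locally scrambled gates that stay away from the swap gate, the transition occurs at a rate comparable to the mean entangling power $\eps$, uniformly down to $\eps\to0$. Each half of this statement faces an obstacle. A weak gate differs from a non-entangling one by $\sqrt\eps$ in norm, so that perturbation theory suggests an area law only for $p\gg\sqrt\eps$. A proof of the volume law at $p\sim\eps$ has to work with regions that are a bounded number of qubits wide but $1/\eps$ layers long, and which are therefore in causal contact with their surroundings many times over. For gates near the swap gate our bounds do not match. Our constants are also too crude to decide the ordering of the three circular ensembles, for which we prove that both phases exist.

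Several ideas are taken from earlier work. Splitting channels into a depolarising part and a remainder, and resumming everything away from one domain wall, is the method of Ref.~\cite{MHM}. We separate a region from its surroundings by a mean-square version of the decomposition of Haah, Hastings, Kothari and Low \cite{HHKL}. One step uses information percolation \cite{LS} to bound second moments of shallow Haar circuits, for which stronger results are available in the standard geometry \cite{Dalzell,Designs}. Spectral gaps of non-Haar circuits are compared with those of Haar circuits in Ref.~\cite{Yada}. The area law is derived from an averaged concurrence, as used for chains in Ref.~\cite{Acin}, by a two-copy expansion in the spirit of disagreement percolation \cite{vdB}.

Section~\ref{sec:local} extracts the required properties of a gate from its characteristic matrix. Section~\ref{sec:transition} defines the circuit, states the results, and derives the area and volume laws. Section~\ref{sec:concl} discusses what remains open. Appendices~\ref{app:two} and \ref{app:detach} contain three estimates for unitary circuits. Throughout, $C$ denotes an absolute constant whose value may change from line to line.

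\section{\label{sec:local}Entanglement generation by individual gates}

\subsection{Invariants of a fixed gate}

Let $X=\sigma_x\otimes\sigma_x$, and define $Y$ and $Z$ analogously. Up to a phase and one-qubit gates on both sides, every $U\in\mathrm{SU}(4)$ has the Cartan form \cite{Kraus}
\begin{equation}
K=\exp[i(aX+bY+cZ)],\qquad \pi/4\ge a\ge b\ge|c|.
\end{equation}
The swap gate corresponds to $|c|=\pi/4$. The characteristic matrix $V=YU^TYU$ of Ref.~\cite{KRS} is similar to $\pm K^2$, so that
\begin{equation}
\pm\tfrac14\tr V=\cos2a\cos2b\cos2c+i\sin2a\sin2b\sin2c .
\end{equation}
Writing $x_1\ge x_2\ge x_3$ for $\sin^22a$, $\sin^22b$, $\sin^22c$, we define
\begin{align}
\eps(U)&=1-\tfrac1{16}|\tr V|^2=1-\textstyle\prod_j(1-x_j)-\prod_jx_j,\\
g(U)&=1-\tfrac1{16}(\mathrm{Re}\tr V)^2=1-\textstyle\prod_j(1-x_j).
\end{align}
The first quantity is the \emph{entangling power}. The mean squared concurrence that $U$ generates from a random product state is $\frac49\eps(U)$ \cite{KRS}. The second quantity vanishes only for products of one-qubit gates.

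We can read $\eps(U)$ as the probability that three independent coins with biases $x_j$ do not all agree. Hence $\eps(U)\ge x_1x_2(1-x_3)$, and since $g(U)=\eps(U)+x_1x_2x_3$,
\begin{equation}\label{eq:eg}
\eps(U)\le g(U)\le\eps(U)/\cos^22c .
\end{equation}
The two invariants are therefore comparable, except near the swap gate.

The same interpretation gives $\eps(U)\ge x_1(1-x_2)$ and $\eps(U)\ge x_2(1-x_3)$. Depending on whether $x_2\le1/2$, either all $x_j$ or all $1-x_j$ are at most $2\eps(U)$. Up to a phase we can thus write
\begin{equation}\label{eq:near}
U=U_0G,\qquad\|G-1\|\le C\sqrt{\eps(U)},
\end{equation}
where $U_0$ is a product of one-qubit gates, possibly multiplied by the swap gate.

\subsection{Two-copy statistics of random gates}

For an ensemble of gates we set $\eps=\E\,\eps(U)$ and $g=\E\,g(U)$. We call the ensemble \emph{locally scrambled} if it is invariant under multiplication by one-qubit gates from either side. Examples are the CUE, and any fixed gate dressed by four independent Haar-random one-qubit gates.

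On two copies of the system, a random gate defines the channel
\begin{equation}
T(O)=\E\,U^{\otimes2}O\,U^{\dagger\otimes2}.
\end{equation}
For a set $J$ of qubits, let $F_J$ exchange the two copies of $J$. Let $\Pi_J$ be the two-copy channel of a Haar-random unitary on $J$, which is the orthogonal projector onto the span of $1$ and $F_J$. On a bond $\{1,2\}$ we abbreviate $\Pi=\Pi_{\{1,2\}}$ and $T_0=\Pi_{\{1\}}\otimes\Pi_{\{2\}}$. Every ensemble satisfies $T\Pi=\Pi T=\Pi$.

With $\|\cdot\|_{2\to2}$ the operator norm for the Hilbert--Schmidt product, we consider three properties. They involve a gap $\Delta$ and a speed $v$, where $0<\Delta\le v\le1$.
\begin{itemize}
\item[(P1)] $\|T-\Pi\|_{2\to2}\le1-\Delta$.
\item[(P2)] $T=(1-v)T_0+vT_1$, where $T_1$ is a unital channel with $T_1\Pi=\Pi T_1=\Pi$ and $\|T_1-\Pi\|_{2\to2}\le1-\Delta$.
\item[(P3)] If $v<1$, then up to a phase $U=(u_1\otimes u_2)G$, where $G$ is independent of $(u_1,u_2)$ and $\E\,G=\lambda\,1$ with $1-v/2\le\lambda<1$.
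\end{itemize}
For $v=1$ these reduce to (P1).

\begin{lemma}\label{lem:gate}
In a locally scrambled ensemble, $U=(u_1\otimes u_2)G$ up to a phase, with $G$ independent of $(u_1,u_2)$ and $\E\,G=\lambda\,1$, $1-g\le\lambda\le1$. If $\eps>0$, then (P1)--(P3) hold with $\Delta=\eps/2$ and $v=\min(1,2g)$.
\end{lemma}

\begin{proof}
Multiply $K$ by a phase so that $\tr K\ge0$. We can take $G=(w_1\otimes w_2)^\dagger K(w_1\otimes w_2)$, with $u_1,u_2,w_1,w_2$ Haar distributed and independent of each other and of $K$. Then $\lambda=\frac14\E\tr K$, and $\frac14\tr K\ge\cos a\cos b\cos c\ge1-g(U)$. Also, $\lambda=1$ would force $G=1$ and $\eps=0$. This proves the first claim and (P3).

Label the two copies of each qubit by $+$ (triplet) or $-$ (singlet). The channel $T_0$ measures these labels and prepares the maximally mixed state with the same labels. Hence $T=T_0TT_0$ is a Markov chain on two labels, and it conserves their product.

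The amplitude for two singlets to remain singlets is $\frac14\tr V$. The transition $--\to++$ therefore has probability $\eps$, and by unitality the reverse transition has probability $\eps/9$. The labels $+-$ and $-+$ span the antisymmetric square of $\mathbb C^4$. In the Bell basis $\beta_1,\dots,\beta_4$ this splits into three planes spanned by complementary products $\beta_i\wedge\beta_j$ and $\beta_k\wedge\beta_l$. Up to phases, $F_{\{1\}}$ exchanges these two vectors, while $K^{\otimes2}$ gives them a relative phase $\pm4a$, $\pm4b$ or $\pm4c$. The two labels are thus exchanged with probability $\gamma=\E(x_1+x_2+x_3)/3$, which is the mean gate typicality of Ref.~\cite{Manna}.

From $\eps(U)\le\sum_jx_j$, $\eps(U)\le\sum_j(1-x_j)$ and $x_1\le g(U)$ we obtain $\eps/3\le\gamma\le1-\eps/3$ and $\gamma\le g$. The chain is reversible, with nontrivial eigenvalues $1-10\eps/9$ and $1-2\gamma$, which gives (P1). If $v=2g<1$, define $T_1$ by dividing the off-diagonal transition probabilities by $v$. They remain at most $1/2$, and the nontrivial eigenvalues of $T_1$ lie in $[0,1-2\eps/3]$. This gives (P2).
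\end{proof}

The COE and CSE are not locally scrambled, but they obey (P1) for some $\Delta>0$. Otherwise there would be an operator $O\ne0$ with $\Pi O=0$ and $\|TO\|_2=\|O\|_2$. By strict convexity, $U^{\otimes2}OU^{\dagger\otimes2}$ would be constant on the support of the ensemble. The support contains $e^{iH}$ for all real symmetric $H$ (COE) or all self-dual Hermitian $H$ (CSE), including $H=0$. The traceless matrices $iH$ of either type form the part $\mathfrak p$ of a Cartan decomposition. As $\mathfrak p+[\mathfrak p,\mathfrak p]$ is an ideal of the simple algebra $\mathfrak{su}(4)$, these gates generate $\mathrm{SU}(4)$. Thus $O=\Pi O=0$, a contradiction.

\section{\label{sec:transition}Location of the entanglement transition}

\subsection{Model}

We use the circuit of Ref.~\cite{KRS}. An even number $L$ of qubits on a ring start in a product state. Layers of independent gates from a fixed ensemble act alternately on the odd and even bonds. After each layer, every qubit is measured in the $z$ basis with probability $p$, independently of the others. The outcomes follow the Born rule and are recorded.

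Let $A$ be an interval with $|A|\le L/2$, let $\rho_A$ be its state after $t$ layers, and let $S_A=-\tr\rho_A\ln\rho_A$. An overline denotes the average over gates, measurement positions and outcomes. The symbol $\E$ never includes the outcomes.

We say that the \emph{volume law} holds if, for some $s>0$, $\overline{S_A}\ge s\min(|A|,t)-1/s$ for all $L$, $A$ and $t$. The \emph{area law} holds if $\overline{S_A}$ is bounded uniformly in $L$, $A$ and $t$. Let $p_-$ be the supremum of the rates below which the volume law always holds, and $p_+$ the infimum of the rates above which the area law always holds. Then $p_-\le p_+$, and every transition between the two laws lies in $[p_-,p_+]$.

\subsection{Results}

\begin{theorem}\label{thm:main}
For every locally scrambled ensemble with $\eps>0$,
\begin{equation}\label{eq:main}
C^{-1}(\eps/g)^7\,\eps\le p_-\le p_+\le Cg .
\end{equation}
In particular, if all gates of the ensemble satisfy $\cos^22c\ge\eta>0$, then
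\begin{equation}\label{eq:law}
C^{-1}\eta^7\,\eps\le p_-\le p_+\le C\eta^{-1}\eps .
\end{equation}
\end{theorem}

Equation~\eqref{eq:law} follows from Eqs.~\eqref{eq:main} and \eqref{eq:eg}. For example, the dressed gate $\exp(iaX)$ has $\eps=g=\sin^22a$, and both $p_\pm$ lie within absolute factors of $\sin^22a$ for every $a$. Among ensembles with a common $\eta$, a sufficiently large ratio of entangling powers forces a strict ordering of the transitions. If $\eps=0$, the state remains a product state. A locally scrambled ensemble therefore has a volume-law phase if and only if $\eps>0$.

\begin{theorem}\label{thm:general}
Consider any ensemble, not necessarily locally scrambled.
\begin{itemize}
\item[(a)] If (P1) holds, then $p_-\ge\Delta^8/C$.
\item[(b)] If all gates have $\eps(U)\le\eps_*$, then $p_+\le\min(1/2,C\sqrt{\eps_*})$.
\end{itemize}
In particular, $0<p_-\le p_+\le1/2$ for the CUE, the COE and the CSE.
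\end{theorem}

For a single dressed gate, including one near the swap gate, the two theorems give $\eps^8/C\le p_\pm\le C\sqrt\eps$. We first prove the upper bounds on $p_+$, and then the lower bounds on $p_-$.

\subsection{Area law}

Let $B$ be the complement of $A$, and let $A_r$ be $A$ with $r$ qubits removed at each end. After the last layer, we measure in addition all qubits of $A\setminus A_r$. Let $\psi_o$ be the unnormalised state of $A_rB$ for the complete record $o$. The remaining entanglement is quantified by
\begin{equation}\label{eq:Q}
Q_r=\overline{(1-\tr\rho_B^2)^{1/2}}=2^{-1/2}\,\E\sum_o\|(1-F_B)\,\psi_o\otimes\psi_o\| .
\end{equation}

It suffices to show that $Q_r$ decays exponentially, uniformly in $L$, $A$ and $t$. Indeed, passing from $r$ to $r+1$ lowers the mean entropy of $B$ by its mutual information with at most two further outcomes. A pure state lies within trace distance $\alpha=(1-\tr\rho_B^2)^{1/2}$ of a product state, for which this information vanishes. By the Fannes and Alicki--Fannes inequalities \cite{AF}, the information is at most $C\sqrt\alpha$, whatever the dimension of $B$. The entropy vanishes once $A_r$ is empty, and so $\overline{S_A}\le C\sum_{r\ge0}Q_r^{1/2}$.

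For $p>1/2$, the unmeasured wires form a subcritical bond percolation on the square lattice. The probability that they connect $A_r$ to $B$ decays exponentially \cite{Grimmett}, which gives $p_+\le1/2$.

We treat the two remaining bounds together. In case (i) the ensemble is locally scrambled, and we factorise the gates as in Lemma~\ref{lem:gate}. In case (ii) we fix all gates and factorise them as in Eq.~\eqref{eq:near}. To switch a gate \emph{off} means to replace its factor $G$ by $1$. With all gates off, the qubits follow non-interacting world lines.

Starting from the final time, divide the circuit into windows of $m=\lceil5/p\rceil$ layers. A \emph{strand} is the part of a world line in one window. It is \emph{idle} if it has full length and contains no measurement. These events are independent and have probability at most $e^{-5}$. A \emph{cell} consists of all gates on one bond in one window in case (i), and of a single gate in case (ii).

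For any choice of cells that are on or off, $\Psi=\bigoplus_o\psi_o$ is a unit vector. Let $\nabla_x$ denote the difference between having the cell $x$ on and off. For any set $\mathcal Q$ of cells, and any setting of the other cells, we claim that
\begin{equation}\label{eq:diff}
\E\Big\|\prod_{x\in\mathcal Q}\nabla_x\Psi\Big\|^2\le(w/2)^{2|\mathcal Q|},\qquad
w=\begin{cases}\sqrt{8mg}&\text{in case (i)},\\ C\sqrt{\eps_*}&\text{in case (ii)}.\end{cases}
\end{equation}
In case (ii), each $\nabla_x$ simply inserts $G-1$ into a product of isometries. In case (i), let $\Psi_{\mathcal R}$ be the vector in which, among the cells of $\mathcal Q$, exactly those in $\mathcal R$ are on. A factor $G$ that occurs on only one side of a scalar product averages to $\lambda\,1$. Therefore
\begin{equation}
\E\langle\Psi_{\mathcal R},\Psi_{\mathcal R'}\rangle=\prod_{x\in\mathcal R\triangle\mathcal R'}\lambda^{m_x},
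\end{equation}
where $m_x\le m$ is the number of gates in $x$. The left side of Eq.~\eqref{eq:diff} then equals $\prod_x(2-2\lambda^{m_x})\le(2mg)^{|\mathcal Q|}$. This cancellation is the reason why the threshold is of order $g$ rather than $\sqrt g$.

In $\psi_o\otimes\psi_o$ we now expand every cell as
\begin{equation}\label{eq:active}
\text{on}\otimes\text{on}=\text{off}\otimes\text{off}+(\nabla\otimes\text{on}+\text{off}\otimes\nabla),
\end{equation}
and call the cell \emph{active} in terms that contain the bracket. We refer to cells and strands as objects, and to active cells and idle strands as open objects. Two objects are adjacent if they meet a common world line in equal or consecutive windows. A \emph{bridge} is a connected set of objects that meets, in the last window, both a world line ending in $A_r$ and one ending in $B$.

A term without an open bridge does not contribute to Eq.~\eqref{eq:Q}. Such a term is a signed sum of vectors $\phi\otimes\phi$, where only active cells can be on in $\phi$. Two cells joined by an unmeasured stretch of a world line are adjacent or connected through idle strands, and similarly for a cell joined to a final qubit. Without an open bridge, $\phi$ is thus a product between $A_r$ and $B$, and $\phi\otimes\phi$ is fixed by $F_B$.

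By inclusion and exclusion, the indicator that an open bridge exists equals
\begin{equation}
\sum_{\mathcal F\ne\emptyset}(-1)^{|\mathcal F|+1}\,\mathbf 1[\text{each member of $\mathcal F$ is a connected component of the open objects}],
\end{equation}
where $\mathcal F$ runs over families of disjoint bridges. For given $\mathcal F$, the cells in $\mathcal F$ are active, the adjacent cells are off, and all other cells resum to $\text{on}\otimes\text{on}$. We expand the brackets of Eq.~\eqref{eq:active}, apply the Cauchy--Schwarz inequality to $\E\sum_o$, and use Eq.~\eqref{eq:diff}. This gives a factor $w$ for each cell of $\mathcal F$. Averaging over the measurement positions gives a factor $e^{-5}$ for each strand. Hence
\begin{equation}
Q_r\le\sqrt2\,(e^{Z_r}-1),
\end{equation}
where $Z_r$ is the sum over all bridges of the product of these weights.

The neighbours of an object lie on at most six strands. Their total weight is at most $6(e^{-5}+2w)$ in case (i) and $6(e^{-5}+mw)$ in case (ii). This is below $1/10$ if $p\ge Cg$ or $p\ge C\sqrt{\eps_*}$, respectively. Summing over spanning trees with Cayley's formula, the connected sets of $j$ objects containing a given object have total weight at most $(e/10)^{j-1}$ times the weight of that object. A bridge of $j$ objects extends over at most $Cmj$ sites, so that
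\begin{equation}
Z_r\le\sum_{j\ge r/(Cm)}Cmj\,(e/10)^{j-1}.
\end{equation}
This decays exponentially in $r$, which proves the upper bounds in both theorems.

\subsection{Volume law}

We prove the following statement, for any initial state. If the gates are independent and each obeys (P1)--(P3), and $\kappa=v/\Delta$, then
\begin{equation}\label{eq:vol}
\overline{(\tr\rho_A^2)^{1/2}}\le C\exp\Big[-\frac{\min(|A|,vt)}{C\kappa^4}\Big]\qquad\text{for}\quad p\le\frac{\Delta}{C\kappa^7}.
\end{equation}
The volume law follows because $\overline{S_A}\ge-2\ln\overline{(\tr\rho_A^2)^{1/2}}$. Lemma~\ref{lem:gate} then yields the lower bound in Theorem~\ref{thm:main}, and $v=1$ yields Theorem~\ref{thm:general}(a).

\subsubsection{Scales and markers}

We introduce the scales
\begin{equation}
N=\lceil C_1\kappa^3\rceil,\qquad\tau=4\lceil N/\Delta\rceil,\qquad k=\lceil v\tau\rceil,\qquad h=\lceil C_0\Delta^{-1}\ln^3(C_0k)\rceil .
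\end{equation}
The absolute constant $C_0$ is large enough for Lemma~\ref{lem:smooth} below, and such that the blocks defined below are at most $C_0k$ qubits wide. The constant $C_1$ is chosen last, and until then no constant $C$ depends on it. By increasing $C_1$ we can make $(1+vh+\ln k)/\sqrt N$ as small as we wish, uniformly in $\kappa$. In particular we may assume $h\le\tau/2$. Note also that $k\ge4N$.

Let $R=\lfloor t/\tau\rfloor-3$ and $\ell_0=\min(|A|/2k,R)$. We can assume that $\ell_0$ exceeds a large absolute constant, since Eq.~\eqref{eq:vol} is otherwise trivial. Divide both $A$ and its complement into segments of between $k$ and $2k$ qubits. A \emph{marker} $(i,j)$ is the $i$th segment at time $t-j\tau$, after the measurements, where $0\le j\le R$. We join it to $(i+1,j)$, $(i,j+1)$ and $(i+1,j+1)$, so that the markers form a triangular lattice.

At each marker we will insert the identity channel in the form $\mathcal D+\Theta$, where $\mathcal D$ replaces the segment by the maximally mixed state. Both maps are linear combinations of conjugations by Pauli strings. The absolute values of the coefficients sum to $1$ for $\mathcal D$ and to at most $2$ for $\Theta$. Our aim is to show that each adjacent pair of a $\mathcal D$ and a $\Theta$ is strongly suppressed, whatever happens around it.

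\subsubsection{Three estimates for unitary circuits}

For a map $\Phi$ on $d\times d$ matrices, let $\chi(\Phi)=d\sum_{ij}|i\rangle\langle j|\otimes\Phi(|i\rangle\langle j|)$. The completely depolarising channel has $\chi=1$. We write $\|\Phi\|_{1\to\infty}=\|\chi(\Phi)\|$, and $\|\Phi\|_{\infty\to\infty}$ for the completely bounded norm. The latter equals $1$ for unital channels, and $\|\Phi'\Phi\|_{1\to\infty}\le\|\Phi'\|_{\infty\to\infty}\|\Phi\|_{1\to\infty}$. The next two lemmas are proved in Appendix~\ref{app:two}.

\begin{lemma}\label{lem:smooth}
In an open chain of $n\ge2$ qubits, let $r$ qubits be exceptional. Suppose that they form at most four intervals and include both ends. Let $\mathcal S$ consist of at least $C\Delta^{-1}\ln^3n$ brickwork layers acting on two copies. In each layer, the bonds that avoid the exceptional qubits carry channels $T$ obeying (P1), and an arbitrary unital channel acts on the remaining qubits. Then $\|\mathcal S\|_{1\to\infty}\le C^rn^C$.
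\end{lemma}

For two adjacent markers, let $J$ be the union of their segments, enlarged by $7k$ sites on each side. Let $I$ be $J$ enlarged by a further $14k$ sites on each side.

\begin{lemma}\label{lem:wall}
Let one of the two markers carry $\mathcal D$ and the other $\Theta$. Let $\mathcal B$ be the two-copy map of the $2\tau$ layers that end at the later marker, with both markers included and without measurements. Suppose that the gates inside $I$ are averaged and all other gates are fixed. Then $\|\mathcal B\|_{\infty\to\infty}\le e^{-N/20}$ if $C_1$ is large enough.
\end{lemma}

The third estimate separates an interval from its surroundings. Consider $s$ layers, in which an inner interval is flanked by two unmeasured buffers of $r$ qubits. Arbitrary isometries, independent of the gates that touch the buffers, may act on the inner interval, and separately on everything beyond the buffers. On the four bonds at the ends of the buffers we factorise the gates as in (P3), taking $G=U$ if $v=1$.

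Let $W$ be the full evolution. Let $W_{\rm in}$ be the evolution of the inner interval and the buffers with the two outer bonds off. Let $W_{\rm out}$ be that of the buffers and the exterior with the two inner bonds off, and $W_{\rm buf}$ that of the buffers with all four bonds off. Appendix~\ref{app:detach} proves the following.

\begin{lemma}\label{lem:detach}
If $r\ge C(1+vs)$, then every unit vector $\Psi$ that is independent of the gates touching the buffers obeys
\begin{equation}
\E\,\|(W-W_{\rm out}W_{\rm buf}^\dagger W_{\rm in})\Psi\|^2\le e^{-r}.
\end{equation}
\end{lemma}

It is essential that the buffer width scales with $vs$, and not with $s$.

\subsubsection{Suppression of a domain wall inside a block}

For two adjacent markers, enlarge $I$ to $I_1$ by two buffers of $Ck$ qubits, wide enough for Lemma~\ref{lem:detach} with $s=2\tau$. Enlarge $I_1$ to $I_2$ by two buffers of $\lceil\sqrt N\rceil$ qubits, which are wide enough for $s=h$. The \emph{block} of the pair consists of $I_2$ and one more qubit on each side, during the $h+2\tau$ layers that end at the later marker.

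\begin{lemma}\label{lem:block}
For every $\delta>0$ the following holds if $C_1$ is large enough. Fix the measurement positions, and take $j$ disjoint blocks without measurements. In each of them, insert $\mathcal D$ and $\Theta$ at its two markers, in either order. Fixed Pauli conjugations may be inserted at any other markers. If $f_o$ is the resulting unnormalised operator on $A$ for the record $o$, then
\begin{equation}
\E\sum_o\|f_o\|_2\le(6\delta)^j,\qquad\|f\|_2=(\tr f^\dagger f)^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
Inside a block, we merge the fixed Pauli operators with the preceding gates, which preserves (P1)--(P3). We regard a block as a quantum comb \cite{GW,CDP}. It receives its qubits at the start, lends its two end qubits to the surroundings in every layer, and returns all qubits at the end. Expanding its two markers gives it the Choi operator
\begin{equation}
M=\sum_P\alpha_P|W_P\rangle\langle W_P|,\qquad\sum_P|\alpha_P|\le2,
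\end{equation}
where $|W_P\rangle$ is the Choi vector of the unitary comb with Pauli insertions $P$.

\emph{Detaching the block.} Apply the replacement of Lemma~\ref{lem:detach} to the first $h$ layers with inner interval $I_1$, and to the remaining $2\tau$ layers with inner interval $I$. This turns $W_P$ into $W_P'$, and $M$ into $M'$. The second $W_{\rm in}$ acts on $I_1$ and commutes with the first $W_{\rm out}W_{\rm buf}^\dagger$. The detached comb can therefore begin by applying both factors $W_{\rm in}$, with the markers, to $I_2$. We call this map the \emph{core} $\Phi$.

Call a gate \emph{central} if it lies inside $I_1$ during the first $h$ layers, or inside $I$ afterwards. In the detached comb, central gates occur only in the core. Averaging $\Phi\otimes\Phi$ over them gives a map $\mathcal B\mathcal S$ as in Lemmas~\ref{lem:smooth} and \ref{lem:wall}. For all values of the other gates,
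\begin{equation}\label{eq:core}
\|\E_{\rm central}\,\chi(\Phi)^{\otimes2}\|\le e^{-N/20}\,C^{\sqrt N}k^C\le\delta^2 .
\end{equation}

\emph{The error.} Set $|a_P\rangle=|W_P\rangle-|W'_P\rangle$ and $|b_P\rangle=|W_P\rangle+|W'_P\rangle$. The error $D=M-M'$ obeys $-\Gamma\le D\le\Gamma$, where
\begin{equation}
\Gamma=\tfrac12\sum_P|\alpha_P|\big(\delta^{-1}|a_P\rangle\langle a_P|+\delta\,|b_P\rangle\langle b_P|\big).
\end{equation}
Any fixed surrounding circuit (a co-strategy $\Omega$) can be realised by isometries. Two applications of Lemma~\ref{lem:detach} give $\E\langle a_P|\Omega|a_P\rangle\le\delta^2$ for large $C_1$, while $\langle b_P|\Omega|b_P\rangle\le4$. Thus $\tr(\Omega\,\E\Gamma)\le5\delta$.

Gutoski and Watrous \cite{GW} proved that a positive operator whose pairing with every co-strategy is at most $\alpha$ is bounded above by $\alpha$ times the Choi operator of a comb. Hence
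\begin{equation}\label{eq:error}
\E\,\Gamma\le5\delta\,\Lambda
\end{equation}
for a comb $\Lambda$ with the same ordering of inputs and outputs as the block.

\emph{Combining the blocks.} Expand $M=M'+D$ in each block, and consider a term with $j_1$ factors $M'$ and $j_2$ factors $D$. Write each $D$ as the difference of the positive operators $(\Gamma\pm D)/2$, and use the triangle inequality. Fix one choice of these signs, and all gates other than the central gates of the $j_1$ cores. Everything outside the cores is then completely positive. The contribution to $f_o$ thus has the form
\begin{equation}
f=\tr_{\rm cores}\Big[\Omega_o\bigotimes\chi(\Phi)^T\Big],
\end{equation}
where $\Omega_o\ge0$ acts on $A$ and on the inputs and outputs of the cores, and does not depend on their central gates. As $f$ is Hermitian, Eq.~\eqref{eq:core} gives
\begin{equation}
\E_{\rm central}\|f\|_2^2=\tr\Big[\Omega_o^{\otimes2}\Big(F_A\otimes\bigotimes\E_{\rm central}\,\chi(\Phi)^{T\otimes2}\Big)\Big]\le\delta^{2j_1}(\tr\Omega_o)^2 .
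\end{equation}
Hence $\E_{\rm central}\|f\|_2\le\delta^{j_1}\tr\Omega_o$, a bound that is linear in the surroundings.

The number $\tr\Omega_o$ is the weight of the record $o$ when the cores are replaced by completely depolarising channels. Summing over the signs replaces each $D$ by $\Gamma$. After averaging, Eq.~\eqref{eq:error} bounds each of these by $5\delta\Lambda$. What remains is a physical circuit, whose record probabilities sum to one. The term is therefore at most $\delta^{j_1}(5\delta)^{j_2}$, and all terms together are at most $(6\delta)^j$.
\end{proof}

\subsubsection{Sum over domain walls}

The left side of Eq.~\eqref{eq:vol} equals $\E\sum_o\|\tilde\rho_{A,o}\|_2$, where the unnormalised state $\tilde\rho_{A,o}$ is linear in every operation of the circuit. We expand it by colouring each marker $\mathcal D$ or $\Theta$. Above the final row we add an auxiliary row $j=-1$, coloured $\Theta$ over $A$ and $\mathcal D$ elsewhere, which carries no operations.

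Enter the lattice through the two-coloured edge of this row at the left end of $A$, and leave each triangle through its other two-coloured edge. This domain wall ends at the other end of $A$ or in the row $R$, so it crosses $\ell\ge\ell_0/2$ edges after the first. There are at most $2^\ell$ walls of this length. A colouring produces a given wall exactly when the markers on the crossed edges, at most $\ell$ in number, have prescribed colours. All other markers resum to the identity. Thus $\tilde\rho_{A,o}$ is a sum over walls of operators $f_o$ in which only the prescribed markers are inserted.

A wall that prescribes $\Theta$ at the final time outside $A$ gives zero after the partial trace. For every other wall, all but at most three of the crossed edges that meet the auxiliary row end at a final marker in $A$ coloured $\mathcal D$. There are two cases.

Suppose that at least $\ell/2$ crossed edges meet the auxiliary row. Then at least $\ell/8$ segments of $A$ are maximally mixed in $f_o$, so that $\|f_o\|_2\le2^{-k\ell/16}\tr|f_o|$. The Pauli expansion of the markers gives $\sum_o\tr|f_o|\le2^\ell$.

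Otherwise, at least $\ell/2$ crossed edges have blocks. Each block overlaps at most $C$ others, so we can select at least $\ell/C$ disjoint ones, independently of the measurement positions. Assume that
\begin{equation}\label{eq:p}
3C_0\,k\tau\,p\le\delta .
\end{equation}
The selected blocks then contain measurements independently, each with probability at most $\delta$. We keep the marker pairs of the selected blocks without measurements, and expand all other markers into Pauli conjugations, at a cost of at most $2^\ell$. Lemma~\ref{lem:block} and the average over measurement positions give $\E\sum_o\|f_o\|_2\le2^\ell(7\delta)^{\ell/C}$.

Together, the two cases yield
\begin{equation}
\overline{(\tr\rho_A^2)^{1/2}}\le\sum_{\ell\ge\ell_0/2}4^\ell\big[2^{-k\ell/16}+(7\delta)^{\ell/C}\big]\le C\,2^{-\ell_0/2},
\end{equation}
once $\delta$ is a small and $C_1$ a large absolute constant. We then have $v\tau\le k\le C\kappa^4$ and $\tau\le C\kappa^3/\Delta$. Condition~\eqref{eq:p} thus holds for $p\le\Delta/(C\kappa^7)$, and Eq.~\eqref{eq:vol} follows. This completes the proof of both theorems.

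\section{\label{sec:concl}Conclusions}

For locally scrambled qubit gates away from the swap gate, we have shown that the mean entangling power determines the rate of the entanglement transition up to constant factors. In this precise sense, the trace of the characteristic matrix of Ref.~\cite{KRS} controls the many-body dynamics. The area law rests on the incoherent accumulation of weak gates. The volume law rests on an estimate for a finite block that holds in arbitrary surroundings, and hence is compatible with the Born rule. The same estimate gives a volume-law phase for each of Dyson's three circular ensembles.

We have not shown that $p_-=p_+$. The ordering of the transitions in the CUE, COE and CSE, whose entangling powers are $9/10$, $117/140$ and $3/4$ \cite{KRS}, remains a numerical finding. Finally, the scale of the transition near the swap gate is open. There, a qubit interacts weakly with many different partners between two measurements. This resembles the all-to-all model in which Giachetti and De Luca found logarithmic corrections that favour the entangled phase \cite{GDL}, so the linear law may fail in this regime.

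\appendix

\section{\label{app:two}Relaxation of the two-copy dynamics}

We use the completely bounded norms $\|\cdot\|_{q\to q'}$ between the noncommutative spaces $L_q$ of $d\times d$ matrices with normalised trace \cite{Pisier,DJKR}. They have the following standard properties.
\begin{itemize}
\item They are submultiplicative under composition, and obey the Riesz--Thorin and Stein interpolation theorems.
\item The norms $1\to\infty$, $2\to2$ and $\infty\to\infty$ are those of the main text. The norm $1\to1$ is the diamond norm, and equals the norm $\infty\to\infty$ of the adjoint map.
\item Unital channels are contractions from $L_q$ to $L_{q'}$ for $q\ge q'$.
\end{itemize}
The identity map has $\|\mathrm{id}\|_{1\to\infty}=d^2$. By interpolation, its norms $1\to1/(1-\alpha)$ and $1/\alpha\to\infty$ are at most $d^{2\alpha}$.

\subsection{Haar gates}

A circuit of channels $\Pi$ on an open chain is a Markov chain on the labels $s_i=\pm$. Its stationary measure $\pi$ is a product measure with singlet probability $1/4$. Write $s_i=\xi_{i-1}\xi_i$ in terms of spins $\xi_0,\dots,\xi_n$, with $\xi_0$ uniform under $\pi$. For Haar gates $\eps=9/10$ and $\gamma=1/2$. A gate on the bond $(i,i+1)$ therefore updates $\xi_i$ as follows. It copies either neighbouring spin with probability $2/5$ each, and otherwise draws a fresh uniform value.

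We trace each final spin backwards through the copying events. Its path survives each update with probability $4/5$, and the two end spins never change. Let $P_1$ and $P_2$ be the products of $\Pi$ over the odd and even bonds of an interval $J$. Then $(P_1P_2P_1)^j$ converges to $\Pi_J$ at least as fast as $(4/5)^{2j}$, up to a prefactor. It follows that $\|P_2P_1-\Pi_J\|_{2\to2}\le4/5$, and hence
\begin{equation}\label{eq:gap}
(1-P_1)+(1-P_2)\ge\tfrac15(1-\Pi_J).
\end{equation}

Next, take $h_0=1+\lceil\ln n/\ln(9/8)\rceil$ layers as in Lemma~\ref{lem:smooth}, with every $T$ replaced by $\Pi$. We claim that this map has norm $1\to\infty$ at most $C^rn^C$.

The Haar gates outside the future light cone of the arbitrary channels can be applied first. They include all gates at distance more than $h_0+1$ from the exceptional qubits. The rest is a unital channel and can be dropped. Each qubit that is then left untouched contributes a factor $16$. It remains to bound $\mathrm{Prob}(\xi\to\xi')/\pi(\xi')$ for the spin chain.

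Given the random choices at all updates, the final spins depend only on the set $\mathcal R$ of initial spins reached by the backward paths. Under $\pi$, any assignment of these spins has probability at least $4^{-|\mathcal R|}$. Therefore
\begin{equation}
\mathrm{Prob}(\xi\to\xi')/\pi(\xi')\le\E_\pi\big[4^{|\mathcal R|}\,\big|\,\text{final configuration }\xi'\big],
\end{equation}
where the right side refers to the stationary process.

Condition further on the values of the spins at all times. The choices at different updates remain independent, and each is fresh with probability at least $(1/10)/(9/10)=1/9$. For all but $C(r+h_0)$ final positions, a surviving path must pass at least $h_0-1$ updates. The probability that $j$ given positions of this kind have disjoint surviving paths is thus at most $n^{-j}$. Since $4^{|\mathcal R|}=\sum_{\mathcal R'\subset\mathcal R}3^{|\mathcal R'|}$, the conditional expectation is at most $4^{C(r+h_0)}(1+3/n)^n$. This proves the claim.

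\subsection{General gates: proof of Lemma~\ref{lem:smooth}}

In a group of $h_0$ layers, replace every $T$ by
\begin{equation}
T(z)=(1-z)\Pi+zT,\qquad z\in\mathbb C .
\end{equation}
For $|z|=e^\Delta$, (P1) shows that $T(z)$, and hence the whole group, is a contraction $2\to2$.

The Choi operator of $T$ is supported on the span of the Choi vectors of the unitaries $U^{\otimes2}$, which is the support of the Choi operator of $\Pi$. Hence $C\Pi-T$ is completely positive. For $|z|=1/(nh_0)$ we expand every $T(z)$, and compare each completely positive term with the Haar circuit. The norm $1\to\infty$ of the group is then at most $(|1-z|+C|z|)^{nh_0}\le C$ times that of the Haar circuit, and so at most some $\mu=C^rn^C\ge1$.

Let $[\alpha,\beta]$ denote the norm $1/\alpha\to1/\beta$ of the group at $z=1$. Stein interpolation between the two circles gives
\begin{equation}
\Big[\frac{1+\theta}2,\frac{1-\theta}2\Big]\le\mu^\theta,\qquad\theta=\frac{\Delta}{\Delta+\ln(nh_0)} .
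\end{equation}
Put $\varrho=(1-\theta)/(1+\theta)$. Interpolating once more with $[0,0]=[1,1]=1$, we find for $0\le\alpha\le1/2$
\begin{equation}
[\alpha,\varrho\alpha]\le\mu^{(1-\varrho)\alpha},\qquad[1-\varrho\alpha,1-\alpha]\le\mu^{(1-\varrho)\alpha}.
\end{equation}
In both bounds, the exponent of $\mu$ equals the decrease of the index. A succession of $2j$ groups takes the index from $1-\varrho^j/2$ through $1/2$ to $\varrho^j/2$, at a total cost of at most $\mu$.

The identity maps that connect these indices to $1$ and $0$ cost at most $d^{2\varrho^j}$, with $d=4^n$. This is at most $16$ for $j=\lceil\theta^{-1}\ln n\rceil$. We have used $2jh_0\le C\Delta^{-1}\ln^3n$ layers, and further layers do not increase the norm.\hfill$\square$

\subsection{Markers: proof of Lemma~\ref{lem:wall}}

Write $\mathcal B=\mathcal K\mathcal T$, where $\mathcal T$ consists of the first $\tau$ layers and $\mathcal K$ contains the other $\tau$ layers and both markers. As $\|\mathcal K\|_{\infty\to\infty}\le4$,
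\begin{equation}\label{eq:split}
\|\mathcal B\|_{\infty\to\infty}\le\|\mathcal K\Pi_J\|_{\infty\to\infty}+4\,\|\mathcal T^\dagger(1-\Pi_J)\|_{1\to1}.
\end{equation}

In both terms we use (P2) to construct random light cones. A \emph{front} is a position between two qubits, with a fixed direction of motion. Whenever a gate straddles a front, we decompose it. With probability $1-v$ we use $T_0$, and the front stays. With probability $v$ we use $T_1$, and the front advances by one site. This expresses the map as an average over histories.

We stop decomposing if a front has made $6k$ steps, and call such a history fast. For at most four fronts and $\tau$ layers, the fast histories have total probability at most $4\binom{\tau}{6k}v^{6k}\le e^{-k}$.

If two fronts move towards each other, all operations outside them can be postponed to the end. In a history that is not fast, the map is then $\mathcal O\mathcal I$. Here $\mathcal O$ is a unital channel, and $\mathcal I$ consists of the operations between the fronts, including one-qubit factors of $T_0$.

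\emph{First term.} Let two fronts move inwards from the ends of $J$. Unless the history is fast, both markers belong to $\mathcal I$. We have $\Pi_J(O)=l_0(O)1+l_1(O)F_J$, with a functional $l_1$ of norm at most one. All operations of $\mathcal I$ other than $\Theta^{\otimes2}$ fix $1$, while $\Theta^{\otimes2}$ annihilates it. Thus $\mathcal I(1)=0$.

The gates of $\mathcal I$ also fix $F_J$. For a marker on a segment $\Sigma$,
\begin{equation}
\mathcal D^{\otimes2}F_J=2^{-|\Sigma|}F_{J\setminus\Sigma},\qquad\Theta^{\otimes2}F_J=F_J-2^{-|\Sigma|}F_{J\setminus\Sigma}.
\end{equation}
For either order of the markers, this gives $\|\mathcal I(F_J)\|\le4\cdot2^{-k}$. Including the fast histories, $\|\mathcal K\Pi_J\|_{\infty\to\infty}\le8\cdot2^{-k}$.

\emph{Second term.} The adjoint channels belong to the gates $U^\dagger$ and also obey (P1) and (P2). We number the layers in the order in which they act in $\mathcal T^\dagger$. Let two fronts move inwards, starting one site inside the ends of $I$, and let two fronts move outwards from the ends of $J$. Fix a history that is not fast, so that the fronts never meet. Let $J_j$ be the interval between the outgoing fronts after $j$ layers.

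Every operation in layer $j$ factorises across the ends of $J_j$, and those inside $J_j$ are absorbed by $\Pi_{J_j}$. Since $\Pi_{J_j}=\Pi_{J_j}\Pi_{J_{j-1}}$, induction gives
\begin{equation}\label{eq:inv}
\Pi_{J_j}\mathcal I_{\le j}(1-\Pi_J)=0 ,
\end{equation}
where $\mathcal I_{\le j}$ comprises the first $j$ layers of $\mathcal I$.

Suppose that $\Pi_{J_{j-1}}O=0$, and let $O'$ and $O''$ be the images of $O$ after layers $j$ and $j+1$. Then $\Pi_{J_j}O'=0$. In these two layers, every bond inside $J_j$ carries $T$ or $T_1$. Let $P_1$ and $P_2$ be the corresponding products of Haar projectors. Each layer commutes with its projector, and has norm at most $1-\Delta$ on the kernel of that projector. With Eq.~\eqref{eq:gap} we obtain
\begin{equation}
\|O\|_2^2-\|O''\|_2^2\ge\Delta\big(\|(1-P_1)O'\|_2^2+\|(1-P_2)O'\|_2^2\big)\ge\tfrac15\Delta\|O''\|_2^2 .
\end{equation}
At least $\tau/4$ pairs of layers follow layer $h$, so that $\|\mathcal I_{>h}(1-\Pi_{J_h})\|_{2\to2}\le(1+\Delta/5)^{-\tau/8}\le e^{-N/12}$.

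We apply Lemma~\ref{lem:smooth} to $\mathcal I_{\le h}$. The exceptional qubits are those adjacent to a front at some time during these layers. Their number $r$ is at most $8$ plus the number of steps, and the average of $C^r$ over histories is at most $e^{C(1+vh)}$. Using Eq.~\eqref{eq:inv} and passing through $L_2$, we find
\begin{equation}
\|\mathcal I(1-\Pi_J)\|_{1\to1}\le2\,\|\mathcal I_{>h}(1-\Pi_{J_h})\|_{2\to2}\,\|\mathcal I_{\le h}\|_{1\to\infty}.
\end{equation}
Averaging over all histories gives
\begin{equation}
\|\mathcal T^\dagger(1-\Pi_J)\|_{1\to1}\le2e^{-k}+2e^{-N/12}k^Ce^{C(1+vh)} .
\end{equation}
For large $C_1$, the right side of Eq.~\eqref{eq:split} is therefore at most $e^{-N/20}$.\hfill$\square$

\section{\label{app:detach}Detaching an interval from its surroundings}

To prove Lemma~\ref{lem:detach}, we pass to the interaction picture of the buffer evolution. Let $\hat A_j$ collect the operations of layer $j$ on the inner interval, together with the factors $G$ on the two inner bonds. Let $\hat B_j$ collect the operations on the exterior, together with the factors $G$ on the two outer bonds. With time-ordered products,
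\begin{equation}
W=W_{\rm buf}\prod_j(\hat B_j\hat A_j),\qquad W_{\rm out}W_{\rm buf}^\dagger W_{\rm in}=W_{\rm buf}\prod_j\hat B_j\prod_j\hat A_j .
\end{equation}
The only operators of the two families that can fail to commute are factors $\hat G$ from opposite ends of one buffer. For $v=1$ and $r>s+1$ they commute by causality, and the two evolutions coincide.

For $v<1$, write each of these at most $4s$ factors as $G=\lambda+(1-\lambda^2)^{1/2}H$. Then $\E H=0$ and $\E H^\dagger H=1$. Expand both evolutions according to the set $\mathcal Q$ of factors $H$. Different sets give terms that are orthogonal in mean square. The squared coefficients form a Bernoulli distribution with parameter $1-\lambda^2\le v$, under which $|\mathcal Q|^4$ has mean at most $C(1+vs)^4$.

For given $\mathcal Q$, the difference between the two orderings is a sum of at most $|\mathcal Q|^2$ products, each containing one commutator $[\hat H,\hat H']$. Every other $H$ occurs once and is independent of the remaining factors, so it preserves the mean squared norm. The mean squared error is thus at most
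\begin{equation}\label{eq:ms}
C(1+vs)^4\max\E\,\|[\hat H,\hat H']\|^2 .
\end{equation}

Expand $H$ and $H'$ in the Pauli matrices of their buffer qubits. The coefficients have bounded second moments, and are independent of each other and of the buffer evolution. It therefore suffices to bound $\E\|[\sigma',\tilde\sigma]\|^2$. Here $\sigma'$ is a Pauli matrix at one end of a buffer, and $\tilde\sigma$ is a Pauli matrix from the other end, evolved by at most $s$ layers of the buffer. With $\mathcal C(O)=O-\sigma'O\sigma'$ and $F$ the exchange of the two copies of the buffer,
\begin{equation}
\E\|[\sigma',\tilde\sigma]\|^2\le\E\tr\,\mathcal C(\tilde\sigma)^2=\tr\big[F\,\mathcal C^{\otimes2}(\E\,\tilde\sigma^{\otimes2})\big].
\end{equation}

We decompose every gate of the buffer according to (P2). Each history contributes at most $4\cdot4^r$. It contributes zero unless a time-ordered sequence of $r-1$ channels $T_1$ crosses the buffer, which has probability at most $\binom s{r-1}v^{r-1}$. Hence the expression \eqref{eq:ms} is bounded by
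\begin{equation}
C(1+vs)^4\,4^r\,\frac{(vs)^{r-1}}{(r-1)!},
\end{equation}
and this is at most $e^{-r}$ for $r\ge C(1+vs)$.\hfill$\square$

\end{document}
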